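# When is Nesterov momentum sufficient? Optimal rates for every stochastic linear regression problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** With small minibatches, Nesterov's accelerated gradient method (NAG) is commonly thought to behave like heavy ball and to gain nothing over stochastic gradient descent (SGD). This work determines, up to an absolute constant, the best mean-square rate of NAG over all constant step sizes and momenta. The result holds for *every* noiseless linear regression problem with finite fourth moments and *every* batch size.

The rate has a sharp transition. At batch size $m$ and statistical condition number $\tilde\kappa$, the worst-case exponent of the condition number is $1/2$, $2/3$ or $1$ according as $\tilde\kappa$ is below, equal to or above $2m+1$. In particular, NAG accelerates at batch size one on both synthetic benchmarks of Kidambi, Netrapalli, Jain and Kakade (2018), and the lower bound they conjectured holds exactly when their kurtosis parameter exceeds $3$. In the other direction, there are Gaussian problems on which no batch size lets NAG beat the sample complexity $\kappa$ of SGD, although order $\kappa^{3/4}$ is achievable.

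## 1 Introduction

Heavy ball (HB) (Polyak, 1964) and NAG (Nesterov, 1983) were designed for exact gradients. On quadratics, both replace the condition number by its square root. In machine learning they are run with gradients estimated from a few samples, and the classical guarantees no longer apply.

Kidambi et al. (2018) studied this gap on a family of two-dimensional regression problems with a kurtosis parameter $c\ge2$. They proved that at batch size one, no tuning of HB beats SGD by more than a constant factor, while the ASGD method of Jain et al. (2018) does. They conjectured the same lower bound for NAG, and supported it with experiments on a two-point distribution and on a Gaussian. Liu and Belkin (2020) proved the conjecture for one member of the family. These results treat particular instances, and they leave a basic question unanswered:

*"Given a data distribution and a batch size, how fast is the best tuning of NAG?"*

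We answer it with a single formula. The formula shows that NAG absorbs a fixed amount of gradient noise, namely relative variance up to $2$, however close the momentum is to $1$. Both benchmarks above lie within this allowance, the Gaussian one exactly on its boundary. An analysis that loses a constant factor in the noise cannot detect this. Ours keeps the noise level exact and loses constants only in the running time.

### 1.1 Contributions

1. We give matching upper and lower bounds on the optimally tuned rate of NAG for every distribution and batch size (Theorem 1). An explicit tuning attains this rate with a finite-time guarantee (Theorem 5).
2. We locate the transition at $\tilde\kappa=2m+1$ and give the rate uniformly across it (Corollary 2). This settles the conjecture of Kidambi et al. for every $c$: it is false for $2\le c\le3$ and true for $c>3$.
3. When the batch size is tuned as well, the worst-case sample complexity of NAG is $\Theta(\min\{\kappa,\tilde\kappa\sqrt\kappa\})$, against $O(\sqrt{\kappa\tilde\kappa})$ for ASGD (Corollary 4).
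4. The rate depends on the gaps between eigenvalues as well as on their sizes. *Doubling* the top eigenvalue can lower the exponent from $1$ to $1/2$ (Proposition 7).

In short: *NAG can accelerate without mini-batching, and mini-batching does not always let it match ASGD.*

## 2 Notation

The covariate $a\in\mathbb R^d$ has finite fourth moments, and its label is $\langle w^*,a\rangle$. The objective $f(w)=\frac12\mathbb E\langle w-w^*,a\rangle^2$ has minimum $0$. Its Hessian $\mathbf H=\mathbb E[aa^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and we work in an eigenbasis. Put
$$\kappa_i=\lambda_i/\lambda_d,\qquad z=\mathbf H^{-1/2}a,$$
so that $\kappa_1$ is the condition number of $\mathbf H$.

Following Jain et al. (2018), the statistical condition number $\tilde\kappa$ is the largest eigenvalue of $\mathbb E[\|z\|^2zz^\top]$. The computational condition number is $\kappa=R^2/\lambda_d$, where $R^2$ is the least number with $\mathbb E[\|a\|^2aa^\top]\preceq R^2\mathbf H$. We have $\tilde\kappa\ge1$ and $\kappa\ge\kappa_1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

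> **Algorithm 1: NAG with batch size $m$.** Given $w_0$, step size $\delta>0$ and momentum $\alpha\in[0,1]$, set $v_0=w_0$ and repeat
> $$v_{t+1}=w_t-\delta\,\widehat\nabla f_t(w_t),\qquad w_{t+1}=(1+\alpha)v_{t+1}-\alpha v_t .$$
> Here $\widehat\nabla f_t(w)$ is the average of $\langle w-w^*,a\rangle a$ over $m$ fresh independent samples.

The rate of a tuning and the optimally tuned convergence time are
$$\rho(\delta,\alpha)=\sup_{w_0}\ \limsup_{t\to\infty}\big(\mathbb Ef(w_t)\big)^{1/t},\qquad T_{\rm NAG}(m)=\inf_{\delta,\alpha:\ \rho<1}\ \frac1{1-\rho(\delta,\alpha)} .$$
Thus $T_{\rm NAG}(m)$ counts iterations, and $mT_{\rm NAG}(m)$ counts samples, per constant-factor reduction of the expected loss.

## 3 Optimal Rate of Nesterov's Method

The fourth moments enter through a quadratic form on symmetric matrices,
$$Q(\mathbf U)=\mathbb E(z^\top\mathbf Uz)^2-\|\mathbf U\|_F^2 .$$
The spectrum enters through the weights
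$$\Gamma_{ij}(T)=2+\frac T{h_{ij}}-\frac{h_{ij}}{T^2}+\Delta_{ij}(T),$$
where
$$h_{ij}=\frac{2\kappa_i\kappa_j}{\kappa_i+\kappa_j},\qquad \Delta_{ij}(T)=\frac{T^2(\kappa_i-\kappa_j)^2}{\kappa_i\kappa_j\,(T+\kappa_i+\kappa_j)} .$$
For $T\ge\sqrt{\kappa_1}$, each weight exceeds $1$ and increases continuously to infinity with $T$. We may therefore define
$$\tau=\min\Big\{T\ge\sqrt{\kappa_1}\ :\ Q(\mathbf U)\le m\sum_{i,j}\Gamma_{ij}(T)\,U_{ij}^2\ \text{ for all symmetric }\mathbf U\Big\}.\tag{1}$$

**Theorem 1.** *For every distribution as in Section 2 and every batch size $m\ge1$,*
$$\tau/8\ \le\ T_{\rm NAG}(m)\ \le\ 101\,\tau .$$

The diagonal weight $\Gamma_{ii}(T)=2+T/\kappa_i-\kappa_i/T^2$ measures how much noise direction $i$ tolerates when NAG is tuned to converge in time $T$. The term $T/\kappa_i$ comes from the friction $1-\alpha$. The constant $2$ comes from the extra damping created by the look-ahead step. The negative term is the cost of a finite step size. Off the diagonal, $\Delta_{ij}$ reflects that directions oscillating at different frequencies decorrelate.

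**Corollary 2.** *Let $\nu=(\tilde\kappa-1)/m$. For every distribution,*
$$T_{\rm NAG}(m)\ \lesssim\ \begin{cases}\min\big\{\sqrt{\kappa_1/(2-\nu)},\ \kappa_1^{2/3}\big\},&\nu<2,\\[2pt] \kappa_1^{2/3}+(\nu-2)\kappa_1,&\nu\ge2.\end{cases}\tag{2}$$
*The matching lower bound holds whenever $\mathbb Ez_1^4=\tilde\kappa$.*

In the family of Kidambi et al., $a$ equals $\sigma_1\omega e_1$ or $\sigma_2\omega e_2$ with equal probability, where $\sigma_1>\sigma_2>0$, $\mathbb E\omega^2=2$ and $\mathbb E\omega^4=2c$. Here $\mathbb Ez_1^4=\tilde\kappa=c$ and $\kappa=c\kappa_1$, so (2) is tight. For fixed $c$,
$$T_{\rm NAG}(1)=\begin{cases}\Theta(\kappa^{1/2}),&2\le c<3,\\ \Theta(\kappa^{2/3}),&c=3,\\ \Theta(\kappa),&c>3.\end{cases}$$
Together with their Proposition 3, this separates NAG from HB by a factor of order $\sqrt\kappa$ at batch size one.

For Gaussian data, (1) reduces to a scalar inequality.

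**Corollary 3.** *If $a\sim\mathcal N(0,\mathbf H)$, then $\tau$ is the least $T\ge\sqrt{\kappa_1}$ such that*
$$\sum_{i=1}^d\frac1{2m-1+m\,(T/\kappa_i-\kappa_i/T^2)}\le1 .\tag{3}$$

On the family above, batch size $\lceil c\rceil$ gives NAG the sample complexity $\sqrt{\kappa\tilde\kappa}$ of ASGD. One might hope that some batch size always does so. This is false.

**Corollary 4.** *For every distribution, $\min_m mT_{\rm NAG}(m)\lesssim\min\{\kappa,\tilde\kappa\sqrt\kappa\}$. Conversely, for every $d\ge2$ and $K\ge1$ there is a Gaussian problem with $\tilde\kappa=d+2$ and $3dK\le\kappa\le4dK$ on which*
$$\min_m\ mT_{\rm NAG}(m)\asymp\min\{\kappa,\tilde\kappa\sqrt\kappa\}.$$

On a noiseless problem, ASGD reduces the expected loss by a factor $\epsilon$ with $O(\sqrt{\kappa\tilde\kappa}\log(d\kappa/\epsilon))$ samples (Jain et al., 2018, Theorem 1). For $K=d$ we have $\sqrt{\kappa\tilde\kappa}\asymp\kappa^{3/4}$. On the same problem, NAG has sample complexity $\Omega(\kappa)$ for every batch size, step size and momentum.

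## 4 Algorithm

The upper bound in Theorem 1 needs only a one-parameter family of tunings. They obey the classical relation $1-\alpha=\sqrt{\delta\lambda_d}$, with the step size chosen as though the condition number were of order $T^2$.

**Theorem 5.** *Let $T\ge\tau$, and run Algorithm 1 with*
$$\alpha=1-\frac1{20T},\qquad\delta=\frac1{400\,T^2\lambda_d}.$$
*There is an absolute constant $C$ such that, for all $w_0$ and $t$,*
$$\mathbb Ef(w_t)\le C\sqrt d\;T^5\exp\Big(\frac{-t}{100\,T}\Big)f(w_0).$$

Any upper bound on $\tau$ will do. For example, if $m\ge\tilde\kappa-1$, one may take $T=\sqrt{\kappa_1}$.

## 5 Examples

This section evaluates the formula on specific problems. Proofs are in Appendix B.

### 5.1 Gaussian data

**Proposition 6.** *Let $a\sim\mathcal N(0,\mathbf H)$.*

*(i) Fix $k,m\ge1$, and let $d=k+1$ and $\lambda_1=\dots=\lambda_k$. As $\kappa_1\to\infty$, $T_{\rm NAG}(m)$ is $\Theta(\kappa_1^{1/2})$ if $k<2m-1$, $\Theta(\kappa_1^{2/3})$ if $k=2m-1$, and $\Theta(\kappa_1)$ if $k>2m-1$.*

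*(ii) If $\lambda_i=i^{-q}$ with $q>1$, then $T_{\rm NAG}(m)=\Theta\big((d/m)^q+d^{q/2}\big)$, with constants depending only on $q$.*

In (ii), the number of samples falls as the batch grows, until $m$ is of order $\sqrt d$. There it is of order $d^{(q+1)/2}$, which is also the order of $\sqrt{\kappa\tilde\kappa}$.

### 5.2 The benchmarks of Kidambi et al.

Their two-point distribution is the case $c=2$ of their family. Their Gaussian is the case $k=m=1$ of Proposition 6(i).

| Distribution | NAG exponent fitted to runs (their Table 1) | Fitted to expected error (their Table 3) | Optimal exponent |
|---|---|---|---|
| Two-point | 0.98 | 1.06 | $1/2$ |
| Gaussian | 0.95 | 1.04 | $2/3$ |

The fitted values come from a fixed grid of momenta. By Lemma 11 below, every convergent tuning satisfies $1/(1-\rho)\ge(1-\alpha)\kappa_1/8$, and $1/(1-\rho)\ge\kappa_1/2$ if $\alpha=1$. Any fixed finite grid therefore needs time $\Omega(\kappa_1)$. Acceleration appears only when $1-\alpha$ shrinks as the condition number grows.

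### 5.3 A worse-conditioned problem can be much easier

Let $\omega_1,\omega_2,\omega_3$ be independent and symmetric, with unit variance. Suppose that $\mathbb E\omega_1^4=11/4$ and that $\omega_2,\omega_3$ are random signs. Set
$$z=\Big(\frac{\omega_1+\omega_2}{\sqrt2},\ \frac{\omega_1-\omega_2}{\sqrt2},\ \omega_3\Big),\qquad a=\mathbf H^{1/2}z .$$

**Proposition 7.** *Let $K\ge1$. If $\mathbf H=\mathrm{diag}(K,K,1)$, then $T_{\rm NAG}(1)\asymp K$. If $\mathbf H=\mathrm{diag}(2K,K,1)$, then $T_{\rm NAG}(1)\asymp\sqrt K$.*

When the top two eigenvalues agree, the error can stay concentrated along the noisy direction $e_1+e_2$. When they differ, the two coordinates oscillate at different frequencies and the noise is averaged. So the term $\Delta_{ij}$ cannot be dropped from (1).

## 6 Related Work

**Lower bounds.** Liu and Belkin (2020) proved that NAG does not accelerate on the member of the Kidambi et al. family with Gaussian $\omega$, which has $c=6$. Assran and Rabbat (2020) showed that the usual tuning can diverge on interpolating finite sums. For Gaussian data, Morwani et al. (2026) proved batch-dependent lower bounds for HB with arbitrary spectra and for ASGD with power-law spectra.

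**Upper bounds.** Gupta et al. (2024) proved that NAG accelerates on smooth strongly convex functions when the relative variance of the gradient is below $1$. On the family of Section 3, this requires $c<m+1$, which never holds at batch size one. Their function class is larger than ours. For regression, Corollary 2 doubles their noise threshold and shows that the new value is sharp.

Improving on Bollapragada et al. (2022), Garg and Dereziński (2026) obtained convergence time $O(\kappa/m+\sqrt\kappa)$ for both HB and NAG, with $\kappa$ defined through an almost sure bound on the samples. For bounded $m$, this has the same order as SGD.

**Stability of NAG.** The closest work is Wang et al. (2026). For Gaussian power-law features and sufficiently large batches, they show that the largest stable step size has order $\min\{1,m^q(1-\alpha)\}$ for NAG and $\min\{1,m(1-\alpha)\}$ for HB. They attribute the difference to curvature-dependent damping, a mechanism analyzed for exact gradients by Shi et al. (2022). Their threshold anticipates the term $(d/m)^q$ in Proposition 6(ii). Andreyev et al. (2026) also study stability thresholds of both methods. To our knowledge, the tuned rate for arbitrary data, the exact location of the transition and the exponent $2/3$ at the transition are new.

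**Techniques.** Renewal equations for the second moments of stochastic momentum methods appear in Paquette and Paquette (2021) and Velikanov et al. (2023). Lemma 10 is a version of the loop-gain criterion of stochastic control (Bamieh and Filo, 2020). Mohammadi et al. (2021) computed the noise amplification of NAG in a single direction. Our proof computes the gain for each *pair* of directions and shows that it is positive. This makes the loop self-adjoint for arbitrary fourth moments, so that tunings can be compared entry by entry.

## 7 Conclusions and Future Directions

On noiseless regression, the best rate of NAG is determined up to a constant by one comparison of quadratic forms. NAG is strictly stronger than HB even at batch size one, and strictly weaker than ASGD even at its best batch size. Our results concern constant parameters, independent samples and the expected loss. It would be useful to estimate $\tau$ during a run, which would make Theorem 5 self-tuning, and to learn whether the effect in Proposition 7 persists for nonquadratic losses.

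## A Optimal Rate of NAG: Proof of Theorems 1 and 5

Let $u_t=\mathbf H^{1/2}(w_t-w^*)$, so that $f(w_t)=\frac12\|u_t\|^2$. From now on, write $v_t$ for $\mathbf H^{1/2}(v_t-w^*)$. Let $\mathbf Z_t$ be the average of $zz^\top$ over the batch at time $t$. We study the recursion
$$u_t=(1+\alpha)v_t-\alpha v_{t-1},\qquad v_{t+1}=(\mathbf I-\mathbf X)u_t-\mathbf Y(\mathbf Z_t-\mathbf I)u_t,\tag{4}$$
where $\mathbf X=\mathrm{diag}(x_i)$ and $\mathbf Y=\mathrm{diag}(y_i)$ have positive diagonals and $v_{-1},v_0$ are deterministic. NAG is the case $\mathbf X=\mathbf Y=\delta\mathbf H$ and $v_{-1}=v_0$.

For $x>0$, put
$$\eta=1-\alpha,\qquad\beta=\alpha(1-x),\qquad\gamma=1-\beta=\eta+\alpha x,\qquad\varphi=(1+\alpha)(1-x)=1+\beta-x,$$
and let $P_x(\zeta)=\zeta^2-\varphi\zeta+\beta$. Call $x$ *stable* if both roots of $P_x$ lie in the open unit disc. This is equivalent to
$$|\beta|<1,\qquad P_x(1)=x>0,\qquad P_x(-1)=1+(1+2\alpha)(1-x)>0 .$$
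So the stable values form an interval inside $(0,2)$, and they satisfy $\gamma\ge x/2$.

Define $n_{-1}=0$, $n_0=1$ and $n_{t+1}=\varphi n_t-\beta n_{t-1}$, and let $r_t=(1+\alpha)n_t-\alpha n_{t-1}$. These are the responses of $v$ and $u$ to a unit impulse. Primes denote the same quantities for a second value $x'$. For stable $x,x'$, set
$$W(x,x')=\sum_{t\ge0}r_tr_t',\qquad\ell=\frac1x+\frac1{x'},\qquad\chi=\frac{(x-x')^2}{xx'(\gamma+\gamma')} .$$

The proof rests on four lemmas. The first two evaluate $W$, the third characterizes mean-square stability, and the fourth extracts constraints from the mean of the iterates.

**Lemma 8.** *Let $x,x'$ be stable, and put $D=1-\beta\beta'$ and $J=x\gamma'+x'\gamma$. Then*
$$W(x,x')=\frac{D+\alpha(1+\alpha)J}{DJ-\gamma\gamma'xx'+\alpha(x-x')^2}>0 .$$
*Moreover, $\sum_tn_t^2\le1/(\gamma x)$ if $x+\gamma\le2$.*

**Lemma 9.** *Let $V=1/(xx'W(x,x'))$. For all stable $x,x'$,*
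$$V\le2+\eta\ell-\frac1{8\ell}+2\chi .\tag{5}$$
*If $\eta\le1/20$ and $0<x,x'\le1/100$, then $x,x'$ are stable and*
$$V\ge2+0.7\,\eta\ell-\frac{20}\ell+\frac\chi5 .\tag{6}$$

**Lemma 10.** *Suppose that every $x_i$ in (4) is stable, and define*
$$\|\mathbf U\|_*^2=\sum_{i,j}\frac{U_{ij}^2}{y_iy_jW(x_i,x_j)} .$$

*(a) If $\sum_t\mathbb E\|u_t\|^2<\infty$ whenever $v_{-1}=v_0$, then $Q(\mathbf U)\le m\|\mathbf U\|_*^2$ for all symmetric $\mathbf U$.*

*(b) Suppose that $Q(\mathbf U)\le\theta m\|\mathbf U\|_*^2$ for all symmetric $\mathbf U$, where $0\le\theta<1$. For any initial state, let $\boldsymbol\Phi^0=\sum_t(\mathbb Eu_t)(\mathbb Eu_t)^\top$. Then $\sum_t\mathbb E[u_tu_t^\top]\preceq\boldsymbol\Psi$ for a matrix with $\|\boldsymbol\Psi\|_*\le\|\boldsymbol\Phi^0\|_*/(1-\theta)$.*

**Lemma 11.** *Suppose that NAG has rate $\rho<1$, and let $T_0=1/(1-\rho)$. Then every $x_i=\delta\lambda_i$ is stable. With $\gamma_i=\eta+\alpha x_i$,*
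$$\frac1{4T_0^2}\le x_d<\frac2{\kappa_1},\qquad\frac\eta{x_d}\le4T_0,\qquad\gamma_d\ge\frac1{T_0}.$$

### A.1 Proof

**Proof of Lemma 8.** Stability gives $D>0$ and $J>0$, and makes the sums
$$A=\sum_{t\ge0}n_tn_t',\qquad B=\sum_{t\ge0}n_{t+1}n_t',\qquad B'=\sum_{t\ge0}n_tn_{t+1}'$$
converge. The recurrences give
$$B=\varphi A-\beta B',\qquad B'=\varphi'A-\beta'B,\qquad A=1+(\varphi\varphi'+\beta\beta')A-\varphi\beta'B-\beta\varphi'B' .$$
Put $p=x-\beta x'$ and $p'=x'-\beta'x$. Then $\varphi-\beta\varphi'=D-p$ and $\varphi'-\beta'\varphi=D-p'$. The first two equations give $DB=(D-p)A$ and $DB'=(D-p')A$. Substituting these in the third gives $AL=D$, where
$$L=D^2-(\varphi-\beta\varphi')(\varphi'-\beta'\varphi)=D(p+p')-pp' .$$
Now $p+p'=J$. Since $\gamma'x-\gamma x'=\eta(x-x')$,
$$pp'=(x-x'+\gamma x')(x'-x+\gamma'x)=\gamma\gamma'xx'-\alpha(x-x')^2 .$$
So $L$ is the denominator in the lemma. Expanding $r_tr_t'$ yields
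$$W=A+\alpha(1+\alpha)(2A-B-B')=\frac{D+\alpha(1+\alpha)J}{L}.$$

Since $AL=D>0$, the polynomial $L$ does not vanish on the connected set of stable pairs. It is positive when $x=x'$, because then $A>0$. Hence $L>0$ throughout, and $W>0$.

Finally, for $x=x'$ we have $D=\gamma(2-\gamma)$ and $J=2\gamma x$. Thus
$$A=\frac{2-\gamma}{\gamma x\,(2(2-\gamma)-x)},$$
which is at most $1/(\gamma x)$ when $x\le2-\gamma$. ∎

**Proof of Lemma 9.** We have
$$D=\eta(1+\alpha)+\alpha^2(x+x'-xx'),\qquad J=\eta(x+x')+2\alpha xx' .$$
Hence
$$M:=D+\alpha(1+\alpha)J=\eta(1+\alpha)+\alpha(1+\alpha\eta)(x+x')+\alpha^2(1+2\alpha)xx' .$$
Since $x,x'<2$, we have $xx'\le x+x'$, and so
$$\eta+\alpha(x+x')\le M\le2\eta+\alpha(1+\alpha)^2(x+x').$$
In particular, $\frac12(\gamma+\gamma')\le M\le4(\gamma+\gamma')$. By Lemma 8,
$$V=(2\alpha+\eta\ell)\frac DM-\frac{\gamma\gamma'}M+\frac{\alpha(x-x')^2}{xx'M}.\tag{7}$$

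The first term of (7) is at most $2+\eta\ell$, and the last is at most $2\chi$. Using $\gamma\ge x/2$ and $\gamma'\ge x'/2$,
$$\frac{\gamma\gamma'}M\ge\frac1{4(1/\gamma+1/\gamma')}\ge\frac1{8\ell}.$$
This proves (5).

Under the hypotheses of (6), the three stability conditions hold. Also $\ell\ge200$, so $\psi:=\eta+2/\ell\le0.06$. We have
$$D\ge\alpha^2(1-1/\ell)(x+x')\ge\tfrac12(x+x'),\qquad J\le\psi(x+x').$$
Therefore $D/M\ge1/(1+4\psi)\ge1-4\psi$. Since $\min\{x,x'\}\le2/\ell$, we also have $\gamma\gamma'/M\le2\min\{\gamma,\gamma'\}\le2\psi$. The last term of (7) is at least $\alpha\chi/4\ge\chi/5$. Hence
$$V-\frac\chi5\ \ge\ (2-2\eta+\eta\ell)(1-4\psi)-2\psi\ \ge\ 2-12\eta-\frac{20}\ell+0.76\,\eta\ell .$$
As $12\eta\le0.06\,\eta\ell$, this gives (6). ∎

**Proof of Lemma 10.** Let $\mathbf U_t=\mathbb E[u_tu_t^\top]$, which is finite by induction. The vectors $\xi_t=(\mathbf Z_t-\mathbf I)u_t$ are martingale differences with covariance $\mathcal S(\mathbf U_t)$, where
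$$\mathcal S(\mathbf U)=\tfrac1m\,\mathbb E\big[(zz^\top-\mathbf I)\mathbf U(zz^\top-\mathbf I)\big].$$
Let $\mathbf G_t$ be the diagonal matrix with entries $y_ir_t(x_i)$. By linearity, $u_t=\mathbb Eu_t-\sum_{k<t}\mathbf G_{t-1-k}\xi_k$. Therefore
$$\mathbf U_t=(\mathbb Eu_t)(\mathbb Eu_t)^\top+\sum_{k<t}\mathbf G_{t-1-k}\,\mathcal S(\mathbf U_k)\,\mathbf G_{t-1-k}.\tag{8}$$

Define $\mathcal K(\mathbf U)=\sum_{t\ge0}\mathbf G_t\mathcal S(\mathbf U)\mathbf G_t$ on symmetric matrices. This map preserves the positive semidefinite cone, and
$$\mathcal K(\mathbf U)_{ij}=y_iy_jW(x_i,x_j)\,\mathcal S(\mathbf U)_{ij}.$$
By Lemma 8, $\|\cdot\|_*$ comes from an inner product. In that inner product,
$$\langle\mathbf U',\mathcal K\mathbf U\rangle_*=\mathrm{tr}\big(\mathbf U'\mathcal S(\mathbf U)\big)=\tfrac1m\Big(\mathbb E\big[(z^\top\mathbf U'z)(z^\top\mathbf Uz)\big]-\mathrm{tr}(\mathbf U'\mathbf U)\Big).$$
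So $\mathcal K$ is self-adjoint, and its largest eigenvalue is $\max_{\mathbf U\ne0}Q(\mathbf U)/(m\|\mathbf U\|_*^2)$.

(a) Sum (8) over $t$ and over the $d$ initial states $v_{-1}=v_0=e_i$. The resulting finite matrix satisfies $\boldsymbol\Phi\succeq\mathbf I+\mathcal K(\boldsymbol\Phi)$. Hence $\boldsymbol\Phi\succ0$ and $\mathcal K(\boldsymbol\Phi)\preceq\theta'\boldsymbol\Phi$ for some $\theta'\in[0,1)$. Every symmetric matrix lies between two multiples of $\boldsymbol\Phi$, so $\mathcal K^n\to0$. All eigenvalues of $\mathcal K$ are therefore below $1$.

(b) We use the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1). It states that in finite dimension, a linear map preserving a closed, pointed, convex cone with nonempty interior has its spectral radius as an eigenvalue. Since $\mathcal K$ is self-adjoint with all eigenvalues at most $\theta$, its operator norm is at most $\theta$.

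By (8), the partial sums $\boldsymbol\Phi_n=\sum_{t\le n}\mathbf U_t$ satisfy $\boldsymbol\Phi_n\preceq\boldsymbol\Phi^0+\mathcal K(\boldsymbol\Phi_{n-1})$. By induction, $\boldsymbol\Phi_n\preceq\boldsymbol\Psi:=\sum_{k\ge0}\mathcal K^k\boldsymbol\Phi^0$, and this matrix satisfies the stated bound. ∎

**Proof of Lemma 11.** Start from $u_0=e_i$, write $x=x_i$, and let $\mu_t$ be coordinate $i$ of $\mathbb Eu_t$. Then $\mu_0=1$, $\mu_1=\varphi-\alpha$, and $\mu_{t+1}=\varphi\mu_t-\beta\mu_{t-1}$ for $t\ge1$. Therefore
$$\sum_{t\ge0}\mu_t\zeta^{-t}=\frac{\zeta(\zeta-\alpha)}{P_x(\zeta)} .$$
The series converges for $|\zeta|>\sqrt\rho$, since $\mu_t^2\le\mathbb E\|u_t\|^2$. Because $P_x(\alpha)=\alpha^2x$, no nonzero root of $P_x$ is cancelled by the numerator. So both roots have modulus at most $\sqrt\rho\le1-1/(2T_0)$, and $x_i$ is stable. In particular, $\kappa_1x_d=x_1<2$.

Let $\zeta_1,\zeta_2$ be the roots for $i=d$. The remaining claims follow from $\eta\le\gamma_d$ and the identities
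$$x_d=(1-\zeta_1)(1-\zeta_2),\qquad\gamma_d=1-\zeta_1\zeta_2,\qquad\frac{\gamma_d}{x_d}=\frac1{1-\zeta_1}+\frac1{1-\zeta_2}-1 .\qquad∎$$

**Proof of the lower bound in Theorem 1.** Take any tuning with $\rho<1$, and put $T=8T_0$. Lemma 11 gives $\kappa_1<8T_0^2\le T^2$.

For the pair $(x_i,x_j)$ we have $\ell=2/(x_dh_{ij})$. So Lemma 11 gives
$$\eta\ell\le\frac T{h_{ij}},\qquad\frac1{8\ell}\ge\frac{h_{ij}}{T^2}.$$
It also gives $\gamma_i\ge\gamma_d\ge8/T$ and $\gamma_i\ge x_i/2\ge8\kappa_i/T^2$. Hence $\gamma_i+\gamma_j\ge4(T+\kappa_i+\kappa_j)/T^2$, and $2\chi\le\Delta_{ij}(T)$.

By (5), $1/(x_ix_jW(x_i,x_j))\le\Gamma_{ij}(T)$ for all $i,j$. Since $\rho<1$, Lemma 10(a) applies and shows that $T$ is feasible in (1). Thus $\tau\le8T_0$. ∎

**Proof of Theorem 5.** The idea is that dividing the iterates by a geometric sequence gives another recursion of the form (4), and that this recursion is still mean-square stable. Here $T\ge1$, $\eta=1/(20T)$ and $x_i=\eta^2\kappa_i\le1/400$.

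*Step 1: rescaling.* Put
$$\varepsilon=\frac\eta{10},\qquad s=1-\varepsilon,\qquad g=1+\alpha-\frac\alpha s\in[0.99,1],\qquad k=\frac gs .$$
Let $\tilde v_t=s^{-t}v_t$ and $\tilde u_t=s^{-t}u_t/g$. Substitution shows that they satisfy (4) with parameters
$$\tilde\alpha=\frac\alpha{sg},\qquad\tilde y_i=kx_i,\qquad\tilde x_i=\tilde y_i-(k-1).$$
Since $sg=1-(1+\alpha)\varepsilon$,
$$\tilde\eta=1-\tilde\alpha=\frac{\eta-(1+\alpha)\varepsilon}{1-(1+\alpha)\varepsilon}\in[0.8\eta,\eta],\qquad k-1=\frac{\varepsilon(\eta-\varepsilon)}{s^2}\in[0,\,0.1\eta^2].$$
It follows that
$$0.9x_i\le\tilde x_i\le x_i,\qquad|\tilde x_i-\tilde x_j|\ge|x_i-x_j|,\qquad1-\frac{0.1}{\kappa_i}\le\frac{\tilde x_i}{\tilde y_i}\le1 .$$

*Step 2: comparing weights.* Fix $i,j$, and write $h=h_{ij}\in[1,T^2]$ and $\Delta=\Delta_{ij}(T)$. Tildes denote quantities computed from $\tilde\alpha,\tilde x_i,\tilde x_j$. We have
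$$\tilde\ell\ge\frac2{\eta^2h},\qquad\tilde\gamma_i+\tilde\gamma_j\le2\eta+\eta^2(\kappa_i+\kappa_j)\le\frac{T+\kappa_i+\kappa_j}{10T^2},$$
and so $\tilde\chi\ge10\Delta$. Inequality (6) now gives
$$\tilde V\ge2+\frac{20T}h-\frac h{T^2}+2\Delta .$$
The coefficient of $U_{ij}^2$ in $\|\mathbf U\|_*^2$ for the rescaled recursion is $F\tilde V$, where $F=\tilde x_i\tilde x_j/(\tilde y_i\tilde y_j)$. By Step 1, $1\ge F\ge1-0.2/h\ge0.8$. Hence
$$F\tilde V\ \ge\ 2-\frac{0.4}h+\frac{16T}h-\frac h{T^2}+1.6\Delta\ \ge\ \Gamma_{ij}(T)+\frac{14T}h+0.6\Delta\ \ge\ \Big(1+\frac1{2T}\Big)\Gamma_{ij}(T).$$
The last step uses $\Gamma_{ij}(T)\le3T^2/h+\Delta$. Since $T\ge\tau$, Lemma 10(b) applies with $\theta=2T/(2T+1)$.

*Step 3: the prefactor.* All the coefficients $F\tilde V$ exceed $1$. By (5) they are $O(T^2)$, because $\tilde\ell=O(T^2)$ and $\tilde\chi\le\tilde\ell/\tilde\alpha$.

Since $\tilde u_0=u_0/g$ and $\tilde v_0=u_0$, coordinate $i$ of $\mathbb E\tilde u_t$ equals $(\tilde n_t/g-\tilde\alpha\tilde n_{t-1})\,u_{0,i}$, with $\tilde n$ computed at $\tilde x_i$. By Lemma 8, $\sum_t\tilde n_t^2\le1/(\tilde\gamma_i\tilde x_i)=O(T^3)$. Thus $\mathrm{tr}\,\boldsymbol\Phi^0\lesssim T^3\|u_0\|^2$ and $\|\boldsymbol\Phi^0\|_*\lesssim T^4\|u_0\|^2$. Therefore
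$$\mathbb E\|u_t\|^2\ \le\ s^{2t}\,\mathrm{tr}\,\boldsymbol\Psi\ \le\ s^{2t}\sqrt d\,\|\boldsymbol\Psi\|_*\ \lesssim\ \sqrt d\;T^5s^{2t}\|u_0\|^2 .$$
Finally, $s^2\le\exp(-1/(100T))$. ∎

**Proof of the upper bound in Theorem 1.** Take $T=\tau$ in the preceding proof. Then $\rho\le s^2=(1-1/(200\tau))^2\le1-1/(101\tau)$. ∎

## B Proofs of the Corollaries and Examples

By Theorem 1, it suffices in each case to estimate $\tau$.

**Proof of Corollary 2.** By Cauchy–Schwarz,
$$\mathbb E(z^\top\mathbf Uz)^2\le\mathbb E\big[\|z\|^2\|\mathbf Uz\|^2\big]\le\tilde\kappa\|\mathbf U\|_F^2,$$
so $Q(\mathbf U)\le m\nu\|\mathbf U\|_F^2$. Also $\Gamma_{ij}(T)\ge\Gamma_{11}(T)$, because $h_{ij}\le\kappa_1$. Hence $T\ge\sqrt{\kappa_1}$ is feasible in (1) if
$$\nu-2+\frac{\kappa_1}{T^2}\le\frac T{\kappa_1}.\tag{9}$$
If $\mathbb Ez_1^4=\tilde\kappa$, the choice $\mathbf U=e_1e_1^\top$ shows that (9) is also necessary.

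For $\nu\ge2$, (9) forces both $T\ge\kappa_1^{2/3}$ and $T\ge(\nu-2)\kappa_1$. It holds when $T$ is the sum of these two quantities.

For $\nu<2$, (9) forces $\kappa_1/T^2\le2(2-\nu)$ or $\kappa_1/T^2\le2T/\kappa_1$. It holds at $T=\min\{\sqrt{2\kappa_1/(2-\nu)},\,\kappa_1^{2/3}\}$, which is at least $\sqrt{\kappa_1}$. ∎

**Proof of Corollary 3.** For Gaussian data, $Q(\mathbf U)=(\mathrm{tr}\,\mathbf U)^2+\|\mathbf U\|_F^2$. The condition in (1) becomes
$$(\mathrm{tr}\,\mathbf U)^2\le\sum_{i,j}\big(m\Gamma_{ij}(T)-1\big)U_{ij}^2 .$$
All coefficients on the right are positive, so only diagonal $\mathbf U$ matter. By Cauchy–Schwarz and its equality case, the condition is equivalent to $\sum_i1/(m\Gamma_{ii}(T)-1)\le1$. This is (3). ∎

**Proof of Corollary 4.** With $m=1$, $\alpha=0$ and $\delta=1/R^2$, expanding one step gives
$$\mathbb E\|w_{t+1}-w^*\|^2\le(1-1/\kappa)\,\mathbb E\|w_t-w^*\|^2 .$$
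So $T_{\rm NAG}(1)\le\kappa$. With $m=\lceil\tilde\kappa\rceil$ we have $\nu\le1$, and Corollary 2 gives $mT_{\rm NAG}(m)\lesssim\tilde\kappa\sqrt{\kappa_1}\le\tilde\kappa\sqrt\kappa$.

For the converse, take $\mathbf H=\mathrm{diag}(dK,K,\dots,K,1)$. Gaussian data have $\tilde\kappa=d+2$ and $R^2=\mathrm{tr}\,\mathbf H+2\lambda_1$, so $3dK\le\kappa\le4dK$. At $T=\tau$, each of the first $d-1$ terms of (3) is at least $1/(m(2+\tau/K))$. Since $\tau\ge\sqrt{dK}$, for every $m$ we get
$$m\tau\ \ge\ \frac{d-1}{2/\tau+1/K}\ \ge\ \frac{d-1}3\min\{\sqrt{dK},K\}\ \asymp\ \min\{\tilde\kappa\sqrt\kappa,\kappa\}.\qquad∎$$

**Proof of Proposition 6.** (i) Put $A=T/\kappa_1-\kappa_1/T^2$. The first $k$ terms of (3) sum to $k/(2m-1+mA)$, and the last term lies in $(0,1/T]$.

- Suppose $k<2m-1$, and take $T=\sqrt{2m\kappa_1}$. Then $mA\ge-1/2$, so the left side of (3) is at most $k/(k+\frac12)+1/T$. This is below $1$ for large $\kappa_1$. The lower bound $\tau\ge\sqrt{\kappa_1}$ holds by definition.
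- Suppose $k=2m-1$. Then (3) forces $A>0$, that is, $T>\kappa_1^{2/3}$. At $T=2\kappa_1^{2/3}$, the left side is $1-\Theta(\kappa_1^{-1/3})+O(\kappa_1^{-2/3})$, which is below $1$ for large $\kappa_1$.
- Suppose $k\ge2m$. Then (3) forces $mA>1$, so $T>\kappa_1/m$. Corollary 2 gives the matching upper bound.

(ii) Here $\kappa_i=(d/i)^q$, so $\tau\ge d^{q/2}$. If $4m\le d$, each of the first $4m$ terms of (3) is at least $1/(2m+mT/\kappa_{4m})$. This forces $\tau\ge2(d/4m)^q$. If $4m>d$, then $(d/m)^q<4^q$. The lower bound follows in both cases.

For $T\ge\sqrt{2\kappa_1}$, the left side of (3) is at most
$$\frac1m\sum_i\min\Big\{2,\frac{\kappa_i}T\Big\}\ \le\ \frac1m\int_0^\infty\min\Big\{2,\frac{(d/y)^q}T\Big\}\,\mathrm dy\ =\ \frac{C_q\,d}{m\,T^{1/q}},$$
where $C_q$ depends only on $q$. This is at most $1$ once $T\ge(C_qd/m)^q$. ∎

**Proof of Proposition 7.** First let $\mathbf H=\mathrm{diag}(K,K,1)$. Put $e_\pm=(e_1\pm e_2)/\sqrt2$ and $\mathbf U=2e_+e_+^\top+e_-e_-^\top$. Then $z^\top\mathbf Uz=2\omega_1^2+1$ and $\|\mathbf U\|_F^2=5$, so $Q(\mathbf U)=11$. Condition (1) gives $11\le5(2+\tau/K)$, that is, $\tau\ge K/5$. Corollary 2 gives the upper bound, since $\tilde\kappa$ is an absolute constant.

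Now let $\mathbf H=\mathrm{diag}(2K,K,1)$. Split any symmetric $\mathbf U$ as $\mathbf U'+\mathbf U''$, with $\mathbf U'=\mathrm{diag}(U_{11},U_{22},0)$. We have $\mathbb Ez_1^4=\mathbb Ez_2^4=39/16$ and $\mathbb Ez_1^2z_2^2=7/16$. Hence $Q(\mathbf U')\le\frac{15}8\|\mathbf U'\|_F^2$. The form $Q$ does not depend on $K$, so Young's inequality gives an absolute constant $C_0$ with
$$Q(\mathbf U)\le1.9\,\|\mathbf U'\|_F^2+C_0\|\mathbf U''\|_F^2 .$$
Take $T=C_1\sqrt K$ with $C_1\ge\sqrt{20}$. Then
$$\Gamma_{11},\Gamma_{22}\ge2-\frac2{C_1^2}\ge1.9,\qquad\Gamma_{12}\ge\Delta_{12}\ge\frac{C_1^2}{2(C_1+3)},\qquad\Gamma_{i3}\ge\frac{C_1}2\quad(i=1,2,3).$$
For a sufficiently large absolute constant $C_1$, the last two bounds exceed $C_0$, and $T$ is feasible in (1). Thus $\sqrt{2K}\le\tau\le C_1\sqrt K$. ∎
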